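# ON-LINE MONOTONE PARAMETRIC SUBMODULAR MINIMIZATION WITH $(n^2+q)\,\mathrm{polylog}(nM)$ EVALUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gallo, Grigoriadis and Tarjan showed that a monotone sequence of minimum cut problems, presented on-line, costs little more than one of them. We prove a corresponding statement for the number of evaluations needed to minimize general submodular functions. Let $f_1,\dots,f_q$ be submodular functions on $n$ elements, with integer values of absolute value at most a known bound $M$, such that no marginal value increases from one function to the next. We give a deterministic polynomial-time algorithm that minimizes each function exactly before the next is revealed. It may evaluate any function revealed so far, and it makes $O(n^2\log^3 n\log^3(nM)+q\log(nM))$ evaluations in all. For $q=n$ and polynomially bounded $M$, the best earlier bound we know is $O(n^3\log n)$. Our bound also holds when the members of a monotone family arrive in arbitrary order.

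**Keywords:** Algorithms, on-line computation, parametric optimization, polymatroids, strong maps, submodular functions.

## 1. Introduction

Many procedures minimize one submodular function after another, choosing each function in the light of the previous answers. Often the marginal values only decrease along the way, so that the minimizers only grow. Such a sequence is called a *strong map sequence*. The basic example is a network whose source capacities rise and whose sink capacities fall. For this example Gallo, Grigoriadis and Tarjan [8] solved $O(n)$ problems on-line within the time bound of one run of the preflow algorithm. They asked whether other algorithms can be extended in the same way.

For general submodular functions this question has been answered for combinatorial algorithms. Iwata, Murota and Shigeno [12] carried the method of [8] over to submodular intersection. Fleischer and Iwata [7] minimized a strong map sequence of $O(n)$ functions with $O(n^7)$ evaluations. Nagano [15] reduced this to $O(n^5)$ by extending Orlin's algorithm [17].

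Cutting plane methods have since overtaken these algorithms. One function can be minimized with $O(n^2\log(nM))$ evaluations (Lee, Sidford and Wong [13]), and even with $O(n^2\log n)$ (Ene and Nguyen [6]). Gupta and Zhu [10] have applied cutting planes to the off-line problem of finding one critical parameter value. For $n$ functions given on-line, however, we know of nothing better than starting afresh each time, which takes $O(n^3\log n)$ evaluations. The factor of $n$ gained in [8] has been lost.

We recover this factor, up to powers of $\log(nM)$. An on-line strong map sequence of $q$ functions with integer values in $[-M,M]$ can be minimized with
$$O\bigl(n^2\log^3 n\,\log^3(nM)+q\log(nM)\bigr)$$
evaluations. We assume that $M$ is known and that earlier functions remain available, as they do when the functions form a parametric family. If only an explicitly given linear term changes, as in [8], the term in $q$ disappears. The improvement concerns evaluations. The remaining work is polynomial, but we do not reduce it to that of one minimization.

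The obstacle is the size of a proof of optimality. The usual proof is a convex combination of about $n$ greedy vectors, and recomputing it once takes about $n^2$ evaluations. Our main tool repairs a slightly damaged proof much more cheaply. The repair still runs a complete cutting plane method, but each step moves only a few elements of one stored order and estimates the effect on all the others.

Several ingredients are borrowed. Moving a set to the front of the orders in a convex combination is used in [4, 6] to find precedence relations. The fact that certain differences of greedy vectors have constant sign, and can therefore be explored by binary search, is due to Chakrabarty, Lee, Sidford and Wong [3]; see also [1]. Graur, Jiang and Sidford [9] exploit small sets in a different way. Our choice of the set to move is a region-growing argument in the manner of Leighton and Rao [14]. The schedule of repairs resembles the expander pruning of Nanongkai, Saranurak and Wulff-Nilsen [16]. Grouping elements by their slack resembles the analysis of on-line matching by Bernstein, Holm and Rotenberg [2].

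Section 2 develops the repair procedure. Section 3 gives the on-line algorithm, analyzes it, and extends it to parameter values in arbitrary order. Section 4 contains two applications, and Section 5 lists some open problems.

## 2. Certificates and their repair

In this section we work with one submodular function. We define certificates and their deficits, and we show that a deficit can be reduced at a cost proportional to its size.

### 2.1. Submodular terminology

A function $g$ on the subsets of a finite set $W$ is ***submodular*** if its ***marginal values*** $g(v\mid S)=g(S\cup\{v\})-g(S)$, for $v\notin S$, do not increase as $S$ grows. Throughout this section $g$ is submodular, $g(\emptyset)=0$, $|W|\le n$, $n\ge2$, and any two values of $g$ differ by at most $\Gamma$. The ***contraction*** $g/Y$ is the function $S\mapsto g(Y\cup S)-g(Y)$ on $W-Y$. For a vector $x$ we write $x(S)=\sum_{v\in S}x(v)$, and $x|_S$ for its restriction to $S$. A scalar added to a vector is added to every coordinate.

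A linear order $\pi$ of $W$ has a ***greedy vector*** $g^\pi$, where $g^\pi(v)$ is the marginal value of $v$ with respect to its predecessors. Submodularity gives $g^\pi(S)\le g(S)$ for every $S$, with equality if $S$ is a prefix of $\pi$ [5].

A ***labeled order*** is a pair $(\pi,a)$ in which $a$ is an explicitly known vector with $a\le g^\pi$. Since $g^\pi\ge-\Gamma$, we tacitly raise any label below $-\Gamma$ to $-\Gamma$. Thus all labels lie in $[-\Gamma,\Gamma]$.

A ***certificate*** is a convex combination of at most $n+1$ labeled orders $(\pi_i,a_i)$. We refer to it by its vector $x=\sum_i\alpha_ia_i$. Its ***deficit*** at level $s$ is
$$\operatorname{def}_s(x)=\sum_{v}\max\{0,\,s-x(v)\}.$$
For every $S\subseteq W$,
$$g(S)\ \ge\ x(S)\ \ge\ s|S|-\operatorname{def}_s(x).\tag{2.1}$$
We shall also use the following immediate fact:
$$y\ge x-\varphi-\delta\ \text{ and }\ \varphi\ge0\quad\text{imply}\quad \operatorname{def}_{s-\delta}(y)\le\operatorname{def}_s(x)+\varphi(W).\tag{2.2}$$

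Given any list of labeled orders, linear programming finds a convex combination of least deficit at a given level. By Carathéodory's theorem, $n+1$ terms suffice. We call this operation ***pruning***. It needs no evaluations.

### 2.2. Moving a set to the front

Lemma 2.1. Let $\varphi$ be an unknown nonnegative vector on an ordered list $U$ of at most $n$ elements. Suppose each prefix sum of $\varphi$ can be found with $O(1)$ evaluations. Then for any integer $k\ge1$, $O(k\log n)$ evaluations yield a vector $\bar\varphi$ with $\varphi\le\bar\varphi\le\varphi+\varphi(U)/k$.

Proof. For $i=1,\dots,k$, use binary search to find the first position at which the prefix sum reaches $i\varphi(U)/k$. Every entry larger than $\varphi(U)/k$ occupies one of these positions. Let $\bar\varphi=\varphi$ at these positions, and let $\bar\varphi=\varphi(U)/k$ elsewhere. □

Lemma 2.2. Let $(\pi,a)$ be a labeled order and let $k\ge1$ be an integer. Let $\pi'$ consist of a set $X$, in any order, followed by $W-X$ in the order $\pi$. With $O(|X|+k\log n)$ evaluations we can find a labeled order $(\pi',a')$ such that
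$$a'=g^{\pi'}\ \text{ on }X,\qquad a'\ge a-\varphi-\varphi(W-X)/k\ \text{ on }W-X,$$
where $\varphi$ is a nonnegative vector on $W-X$ with $\varphi(W-X)\le g(X)-a(X)$.

Proof. Let $\varphi=g^\pi-g^{\pi'}$ on $W-X$. Elements of $W-X$ only gain predecessors, so $\varphi\ge0$. For a prefix $P$ of $\pi$,
$$\varphi(P-X)=g(P)-g^\pi(P\cap X)-g(P\cup X)+g(X).$$
Taking $P=W$ gives $\varphi(W-X)=g(X)-g^\pi(X)\le g(X)-a(X)$.

Compute $g^\pi$ and $g^{\pi'}$ on $X$ with $O(|X|)$ evaluations. After that, each prefix sum of $\varphi$ costs $O(1)$ evaluations. Apply Lemma 2.1 and put $a'=a-\bar\varphi$ on $W-X$. These labels are at most $g^\pi-\varphi=g^{\pi'}$. □

### 2.3. A cheap substitute for the greedy algorithm

A cutting plane method proposes weights $p$ and ordinarily receives the greedy vector of the order that sorts $p$. This takes $n$ evaluations. Given a certificate of small deficit, we can supply an adequate answer by sorting only the few heaviest elements.

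Lemma 2.3. Let $d\ge0$ and $D,\delta>0$, and let $x$ be a certificate with $\operatorname{def}_d(x)\le D$. Let $r$ be the least nonnegative integer with $2^rD\ge\Gamma$, and let $k=\lceil(r+3)D/\delta\rceil$. For any $p\in[0,1]^W$, $O(k\log n)$ evaluations yield a labeled order $(\pi',a')$ and a set $Y$ such that $\nu=d|Y|-g(Y)$ is nonnegative and
$$a'\cdot p\ \ge\ (d-\delta)\,p(W)-\nu .$$

Proof. If $p=0$, return $Y=\emptyset$ and any labeled order of the certificate. Otherwise put $\mu=p(W)/k$, and for $z\ge0$ put $S_z=\{v: p(v)>z\}$. For $z\ge\mu$ the set $S_z$ has at most $k$ elements, and for $z\ge1$ it is empty. Evaluate $g$ on the at most $k+1$ distinct sets $S_z$ with $z\ge\mu$. Let $Y$ be one of these that maximizes $d|Y|-g(Y)$. The empty set is a candidate, so $\nu\ge0$.

Fix $\theta\ge\mu$ and a labeled order $(\pi_i,a_i)$ of the certificate. Write $E_i(z)=g(S_z)-a_i(S_z)\ge0$. Suppose that we apply Lemma 2.2 to $X=S_\theta$, arranged by decreasing $p$. Every $S_z$ with $z\ge\theta$ is then a prefix of $\pi'$. Hence the elements of $X$ contribute exactly
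$$\theta E_i(\theta)+\int_\theta^\infty E_i(z)\,dz$$
to $(a'-a_i)\cdot p$. The other elements have weights at most $\theta$ and total weight at most $k\mu$, so they contribute at least $-(\theta+\mu)E_i(\theta)$. Therefore
$$a'\cdot p\ \ge\ \beta_i(\theta):=a_i\cdot p+\int_\theta^\infty E_i(z)\,dz-\mu E_i(\theta).$$

The numbers $\beta_i(\theta)$ are known without further evaluations. On each interval where $S_\theta$ is constant, $\beta_i$ is largest at the left end. We can thus choose $i$ and $\theta\ge\mu$ to maximize $\beta_i(\theta)$, and we apply Lemma 2.2 only to this choice. It remains to show that the maximum is large enough.

Averaging over $i$ gives
$$\sum_i\alpha_i\beta_i(\theta)-d\,p(W)=\int_0^\theta\bigl(x(S_z)-d|S_z|\bigr)dz+\int_\theta^\infty\bigl(g(S_z)-d|S_z|\bigr)dz-\mu\bigl(g(S_\theta)-x(S_\theta)\bigr).$$
Define
$$h(z)=\max\{0,\,g(S_z)-d|S_z|\},\qquad H(\theta)=\mu D+\int_\theta^\infty h(z)\,dz .$$
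By (2.1), the first integral is at least $-\theta D$, and $g(S_\theta)-x(S_\theta)\le h(\theta)+D$. The second integral is at least $\int_\theta^\infty h(z)\,dz-\nu$, because its integrand is at least $-\nu$ and vanishes for $z\ge1$. Thus
$$\sum_i\alpha_i\beta_i(\theta)-d\,p(W)\ \ge\ -\nu-(\theta+2\mu)D+H(\theta)-\mu h(\theta).\tag{2.3}$$

We claim that $\mu h(\theta)\le H(\theta)$ for some $\theta\in[\mu,(r+1)\mu]$. If not, the continuous piecewise linear function $H$ satisfies $H'=-h<-H/\mu$ on this interval, apart from finitely many points. Then $H(\mu)\ge e^rH((r+1)\mu)\ge2^r\mu D$. It follows that $h(\mu)>H(\mu)/\mu\ge\Gamma$, which is impossible.

For such a $\theta$, the right side of (2.3) is at least $-\nu-(r+3)\mu D\ge-\nu-\delta\,p(W)$. □

### 2.4. Reducing the deficit

We use the cutting plane method in the following standard form.

Theorem 2.4 (Vaidya [21]). There is a deterministic algorithm that, given $0<\rho\le1/2$, queries $O(n\log(n/\rho))$ points $p\in\mathbb R^W$ and has the following property. If each query $p$ is answered by an arbitrary halfspace $\{y: c\cdot y\le c\cdot p\}$ with $c\ne0$, then the intersection of these halfspaces with $[0,1]^W$ contains no cube of side $\rho$. The algorithm runs in time polynomial in $n$, $\log(1/\rho)$ and the length of the answers.

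Lemma 2.5. Let $x$ be a certificate for $g$ with $\operatorname{def}_s(x)\le D$. Suppose that $0<\Delta\le\min\{s,D\}$ and $s\le\Gamma$. With
$$O\Bigl(n\,\frac D\Delta\,\log n\,\log^2\frac{n\Gamma}{\Delta}\Bigr)$$
evaluations we can find a possibly empty set $Y$ with $g(Y)\le(s-\Delta)|Y|$, and a certificate for $g/Y$ whose deficit at level $s-2\Delta$ is at most $D/4$.

Proof. Assume that $W\ne\emptyset$. Put $d=s-\Delta$, $\delta=\Delta/8$ and $\rho=\delta/(2n\Gamma)$, and run the algorithm of Theorem 2.4. Answer a query outside $[0,1]^W$ by a halfspace containing $[0,1]^W$. Answer a query $p_j\in[0,1]^W$ by applying Lemma 2.3, always to the original certificate $x$, and returning $c_j=a'_j-(d-\delta)$.

Let $Y$ be the set with the largest value of $\nu=d|Y|-g(Y)$ among those returned. Then $\nu\ge0$, and every $j$ satisfies $c_j\cdot p_j\ge-\nu$ and $\|c_j\|_\infty\le2\Gamma$.

We claim that pruning the returned orders gives a certificate $x'$ with
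$$\operatorname{def}_{d-\delta}(x')\le\nu+\delta.\tag{2.4}$$
If some $c_j$ is zero, we stop at once and use that order alone. Otherwise let $y^*$ minimize $\max_j c_j\cdot y$ over $[0,1]^W$. The cube $(1-\rho)y^*+\rho[0,1]^W$ lies in $[0,1]^W$, so one of its points $y$ satisfies $c_j\cdot y>c_j\cdot p_j\ge-\nu$ for some $j$. Since $\|y-y^*\|_\infty\le\rho$, we have $c_j\cdot y^*\ge-\nu-\delta$. By the minimax theorem, some convex combination $\bar c$ of the $c_j$ satisfies $\bar c\cdot y\ge-\nu-\delta$ throughout $[0,1]^W$. Its negative entries therefore sum to at least $-\nu-\delta$, which proves (2.4).

By (2.1), $s|Y|-D\le g(Y)\le d|Y|$. Hence $|Y|\le D/\Delta$. Move $Y$ to the front of every order of $x'$ by Lemma 2.2, with $k$ as in Lemma 2.3, and then delete $Y$. The result is a certificate $x''$ for $g/Y$. If $\varphi$ denotes the weighted average of the vectors given by Lemma 2.2, then
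$$\varphi(W-Y)\le g(Y)-x'(Y)=d|Y|-\nu-x'(Y)\le\delta|Y|-\nu+\operatorname{def}_{d-\delta}(x'|_Y).$$
Together with (2.4), this gives
$$\operatorname{def}_{d-\delta}(x'|_{W-Y})+\varphi(W-Y)\ \le\ \delta|Y|+\delta\ \le\ D/4 .$$
In particular $\varphi(W-Y)/k\le\delta$, so $x''\ge x'-\varphi-\delta$ on $W-Y$. By (2.2), the deficit of $x''$ at level $d-2\delta$ is at most $D/4$. The same holds at the lower level $s-2\Delta$.

There are $O(n\log(n\Gamma/\Delta))$ applications of Lemmas 2.2 and 2.3. Each costs $O(k\log n)$ evaluations, and $k=O((D/\Delta)\log(n\Gamma/\Delta))$. □

## 3. The on-line algorithm

Lemma 2.5 is cheap when the deficit is a small multiple of the slack $\Delta$ that each element can give up. We therefore group the elements by the scale of their slack. Within each group we repair small deficits often and large deficits rarely.

### 3.1. Monotone sequences

Let $V$ have at most $n$ elements, where $n\ge2$, and let $M\ge1$ be known. We receive rational-valued functions $f_1,\dots,f_q$ on the subsets of $V$, under the following assumptions:

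i. Each $f_t$ is submodular, and $f_t(\emptyset)=0$.

ii. $f_{t+1}(v\mid S)\le f_t(v\mid S)$ whenever $v\notin S$.

iii. $|f_t|\le M$, and every value of $f_t$ other than its minimum exceeds the minimum by at least $1$.

The second half of (iii) is automatic for integer values. We must report the largest minimizer of $f_t$ before $f_{t+1}$ is revealed. Until then we may evaluate any of $f_1,\dots,f_t$. The number $q$ need not be known.

Put $\varepsilon_j=4^{j-1}/(2n)$, and let $J$ be the least index with $\varepsilon_J\ge M$. Then $J=O(\log(nM))$ and $\varepsilon_J<4M$. Define $f_0(S)=f_1(S)+3\varepsilon_J|S|$. All marginal values of $f_0$ are at least $\varepsilon_J$, and $f_0(V)\le4\varepsilon_Jn$.

For real $\tau$ between consecutive integers, define $f_\tau$ by linear interpolation. We call $\tau$ the ***time***. Every $f_\tau$ is submodular, its marginal values are nonincreasing in $\tau$, and one of its values costs at most two evaluations. Since $|f_\tau|\le13nM$, we may take $\Gamma=26nM$.

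### 3.2. Layers and records

The algorithm maintains sets $X_0\subseteq X_1\subseteq\dots\subseteq X_J=V$. Initially all but $X_J$ are empty. For $1\le j\le J$, ***layer*** $j$ has the ground set $W_j=X_j-X_{j-1}$ and the function
$$g_j(S)=f_\tau(X_{j-1}\cup S)-f_\tau(X_{j-1})\qquad(S\subseteq W_j).$$
The layer ***expels*** a set $Y\subseteq W_j$ by adding it to $X_{j-1}$. The ***value*** of $Y$ is $g_j(Y)$ just before the expulsion. The sets $X_j$ change in no other way.

The total $g_j(W_j)=f_\tau(X_j)-f_\tau(X_{j-1})$ changes in three ways. It rises by the value of each set that layer $j+1$ expels. It falls by the value of each set that layer $j$ expels. By (ii), it also falls continuously as time passes. We call the accumulated decrease of this third kind the ***load*** of the layer.

Fix a layer, and omit the subscript $j$ from $W$, $g$ and $\varepsilon$. Let $L$ be the least integer with $2^L>32n$, and put
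$$u=\frac\varepsilon8,\qquad\Delta=\frac{\varepsilon}{8L},\qquad s_l=\frac{5\varepsilon}8+3l\Delta,\qquad D_l=2^{l+1}u\qquad(0\le l\le L).$$
Note that $s_L=\varepsilon$. The layer ***ticks*** whenever its load reaches a new positive multiple of $u$. The union of the sets expelled during one tick is a ***block***.

The layer keeps $L+1$ ***records***, numbered $0,\dots,L$, which describe earlier states of the layer. A record has a list of disjoint ***segments***. The first segment is $W$ as it was when the record was created. The others are the blocks received from the layer above since then, in order of arrival.

Each segment $U_i$ has a time $\tau_i$, at which it was created or received. It also has a base $A_i$, consisting of the earlier segments together with $X_{j-1}$ as it was when the record was created. The function of the record is
$$G(S)=\sum_i\bigl(f_{\tau_i}(A_i\cup(S\cap U_i))-f_{\tau_i}(A_i)\bigr),\qquad S\subseteq U=\bigcup_iU_i .$$
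The record stores a certificate $x$ for $G$ whose orders list the segments one after another. It also stores the numbers $G(U_i)$, so that $G$ can be found on any prefix of these orders with $O(1)$ evaluations. Observe that $W\subseteq U$, and that $U-W$ consists of the elements expelled since the record was created.

We call record $l$ ***valid*** if:

(a) $\operatorname{def}_{s_l}(x)\le2^lu$;

(b) the load has grown by at most $2^lu$ since the record was created;

(c) every set $Y$ expelled by the layer since then had value at most $(s_l-\Delta)|Y|$.

Lemma 3.1. If record $l$ is valid, then $O(n(D_l/\Delta)\log n)$ evaluations yield a certificate for the current function $g$ whose deficit at level $s_l-\Delta$ is at most $D_l$.

Proof. Put $Z=U-W$. Let $\omega$ be the growth in load since the record was created, and let $\zeta$ be the total value expelled since then. Accounting for the three kinds of change gives $g(W)=G(U)-\omega-\zeta$.

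Let $(\pi,a)$ be a labeled order of the record, and let $\sigma$ be the restriction of $\pi$ to $W$. For $v\in W$, both $G^\pi(v)$ and $g^\sigma(v)$ are marginal values of $v$. The second is taken no earlier in time, and with respect to the same set enlarged by $Z$. Hence $\varphi_\pi=G^\pi-g^\sigma$ is nonnegative on $W$. Its total is
$$\varphi_\pi(W)=G(U)-G^\pi(Z)-g(W)\le\omega+\zeta-a(Z).$$
Let $\varphi$ be the weighted average of these vectors. By (c),
$$\varphi(W)\le\omega+(s_l-\Delta)|Z|-x(Z)\le\omega-\Delta|Z|+\operatorname{def}_{s_l}(x|_Z).$$
Now (a) and (b) give
$$\operatorname{def}_{s_l}(x|_W)+\varphi(W)+\Delta|Z|\le D_l.\tag{3.1}$$

In particular $|Z|\le D_l/\Delta$. For each order, compute $G^\pi$ on $Z$. For a prefix $P$ of $\pi$ we have
$$\varphi_\pi(P\cap W)=G(P)-G^\pi(P\cap Z)-g(P\cap W),$$
which now costs $O(1)$ evaluations. Apply Lemma 2.1 with $k=D_l/\Delta=2^{l+1}L$, and give $\sigma$ the labels $a-\bar\varphi_\pi\le g^\sigma$. Since $\varphi(W)/k\le\Delta$, the new certificate is at least $x-\varphi-\Delta$ on $W$. The lemma follows from (2.2) and (3.1). □

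We say that Lemma 3.1 ***refreshes*** the record; the stored record itself is not changed. Refreshing a valid record $0$ gives a certificate in which every coordinate is at least
$$s_0-\Delta-D_0\ \ge\ \frac{5\varepsilon}8-\frac\varepsilon8-\frac\varepsilon4=\frac\varepsilon4.\tag{3.2}$$

### 3.3. The layered algorithm

At time $0$, each record of layer $J$ has the single segment $V$ and one order, with all labels equal to $\varepsilon_J$. The records of the other layers are empty.

When $f_t$ is revealed, the algorithm advances time from $t-1$ to $t$. It evaluates $f_{t-1}$ and $f_t$ on every $X_j$, and again on any $X_j$ that changes. These values give the rates at which the loads grow, and hence the time of the next tick. Simultaneous ticks are handled one after another. When all ticks up to time $t$ have been handled, the algorithm reports $X_0$.

The $N$-th tick of layer $j$ is handled by the following three steps. Let $2^m$ be the largest power of two dividing $N$.

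*Step 1.* (Save a certificate.) Refresh record $0$, obtaining a certificate $x^\circ$.

*Step 2.* (Rebuild records.) For $l=m+1,m,\dots,1$, do the following. Refresh record $l$. Apply Lemma 2.5 to the result with $s=s_l-\Delta$ and $D=D_l$. Expel the set $Y$ that it returns. Then replace record $l-1$ by a new record whose only segment is the remaining set $W$ and whose certificate is the one just computed.

*Step 3.* (Deliver the block.) Let $B$ be the union of the sets expelled in Step 2. If $j>1$ and $B\ne\emptyset$, restrict the orders and labels of $x^\circ$ to $B$, and append $B$ as a segment to every record of layer $j-1$. To extend the certificate of such a record, concatenate each of its labeled orders with each restricted one, and prune at the level $s_l$ of that record.

### 3.4. Analysis of the layered algorithm

Lemma 3.2. Except while a tick is being handled, all records are valid and $g_j(S)\ge\varepsilon_j|S|/4$ for all $j$ and all $S\subseteq W_j$. Every record is valid when it is refreshed. A block $B$ expelled by layer $j$ has total value between $0$ and $\varepsilon_j|B|$. Each layer ticks at most $32n$ times.

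Proof. All records are valid at time $0$. We use induction on the ticks handled.

As time advances to the next tick, conditions (a) and (c) are unaffected. Condition (b) persists for $l<L$, because record $l$ is replaced at every tick whose number is divisible by $2^l$. In particular record $0$ stays valid, and (3.2) gives $g_j(S)\ge\varepsilon_j|S|/4$.

An element enters a layer at most once. The total value received by layer $j$ is therefore at most $4\varepsilon_jn$; for $j=J$ we count the initial value $f_0(V)$ as received. The blocks expelled so far have nonnegative values, and $g_j(W_j)\ge0$. The load is thus at most $4\varepsilon_jn=32nu$. This proves (b) for record $L$ and bounds the number of ticks. It also shows that $m+1\le L$ in Step 2.

Now consider a tick. The first record used in Step 2 is valid by induction. From a valid record $l$, Lemmas 3.1 and 2.5 produce a certificate with deficit at most $D_l/4=2^{l-1}u$ at level $s_l-3\Delta=s_{l-1}$. Hence the new record $l-1$ is valid.

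The set expelled in this iteration has value at most $(s_l-2\Delta)|Y|$. This preserves (c) for all records numbered $l$ or higher. The lower records are replaced after the expulsion and before their next use. So all records of the layer are valid when Step 2 ends.

Let $g^\circ$ be the layer's function at the start of the tick. The values of the expelled sets add up to $g^\circ(B)$. Hence $0\le g^\circ(B)\le\varepsilon_j|B|$.

Deleting elements from an order cannot decrease the marginal values of the others. The restriction of $x^\circ$ to $B$ is therefore a certificate for the restriction of $g^\circ$ to $B$, which is the summand belonging to the new segment. By (3.2), its coordinates are at least $\varepsilon_j/4=\varepsilon_{j-1}$, the highest level used in layer $j-1$. Giving the concatenated orders product weights leaves each deficit unchanged, and pruning can only lower it. The records of layer $j-1$ thus remain valid. □

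Lemma 3.3. The set $X_0$ reported at time $t$ is the largest minimizer of $f_t$.

Proof. For any $S\subseteq V$, submodularity gives
$$f_t(S)\ \ge\ f_t(S\cap X_0)+\sum_{j=1}^Jg_j(S\cap W_j).$$
By Lemma 3.2, the sum is positive unless $S\subseteq X_0$. Every minimizer is therefore contained in $X_0$.

Let $B_1,B_2,\dots$ be the blocks expelled by layer $1$, at times $\tau_1\le\tau_2\le\dots\le t$. Put $C_i=B_1\cup\dots\cup B_i$, and let $g^{(i)}$ be the function of layer $1$ just before $B_i$ was expelled. For $S\subseteq X_0$,
$$\begin{aligned}f_t(S\cup C_i)-f_t(S\cup C_{i-1})&\le f_{\tau_i}(C_i)-f_{\tau_i}\bigl(C_{i-1}\cup(S\cap B_i)\bigr)\\&=g^{(i)}(B_i)-g^{(i)}(S\cap B_i)\ \le\ \varepsilon_1|B_i|.\end{aligned}$$
The first inequality follows from (i) and (ii), since both sides measure the effect of adding $B_i-S$. The last follows from Lemma 3.2. Summing over $i$ gives $f_t(X_0)-f_t(S)\le\varepsilon_1n=1/2$. Taking $S$ to be a minimizer and using (iii), we conclude that $X_0$ is a minimizer. □

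Theorem 3.4. Under assumptions (i)–(iii), the layered algorithm finds the largest minimizer of each of $f_1,\dots,f_q$ on-line. It is deterministic, and it makes
$$O\bigl(n^2\log^3n\,\log^3(nM)+q\log(nM)\bigr)$$
evaluations of functions already revealed. Its running time is polynomial in $n$, $q$, $\log M$ and the length of the function values.

Proof. Correctness is Lemma 3.3. Following the loads takes $O(J)$ evaluations per function and $O(1)$ per tick.

In any one layer, iteration $l$ of Step 2 is executed at most $32n/2^{l-1}$ times. We have $D_l/\Delta=2^{l+1}L$ and $\log(n\Gamma/\Delta)=O(\log(nM))$. By Lemmas 3.1 and 2.5, each execution makes $O(n2^lL\log n\log^2(nM))$ evaluations. Summing over $l$ gives $O(n^2L^2\log n\log^2(nM))$ for the layer. Steps 1 and 3 add only $O(nL\log n)$ per tick. The stated bound follows because $L=O(\log n)$ and $J=O(\log(nM))$.

The remaining work consists of $O(nJ)$ runs of the cutting plane method, polynomially many linear programs, and bookkeeping. Each tick time is obtained from earlier ones by solving one linear equation whose coefficients are sums of function values and fixed constants. Hence all times and labels have polynomial length. □

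### 3.5. Additional observations

Suppose first that $f_t(S)=f(S)-b_t(S)$, where $f$ is fixed and the vectors $b_1\le b_2\le\cdots$ are given explicitly. This is the form taken by the networks of [8]. The values $f(X_j)$ can then be stored, so a new function by itself requires no evaluation.

Corollary 3.5. For sequences of this form satisfying (i)–(iii), $O(n^2\log^3n\log^3(nM))$ evaluations of $f$ suffice, however long the sequence is.

Our second observation is that the functions need not arrive in monotone order. A ***monotone family*** consists of functions $f_\lambda$, indexed by real numbers, that satisfy (i) and whose marginal values are nonincreasing in $\lambda$. We need the following known lemma.

Lemma 3.6 (Topkis [18]). Let $\lambda\le\lambda'$. If $S$ minimizes $f_\lambda$ and $T$ minimizes $f_{\lambda'}$, then $S\cap T$ minimizes $f_\lambda$ and $S\cup T$ minimizes $f_{\lambda'}$.

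Proof. We have $0\ge f_\lambda(S)-f_\lambda(S\cap T)\ge f_\lambda(S\cup T)-f_\lambda(T)\ge f_{\lambda'}(S\cup T)-f_{\lambda'}(T)\ge0$. □

The next proof uses the concurrent runs of [8]. Gusfield and Martel [11] obtained the analogous extension for networks.

Theorem 3.7. Let $q$ members of a monotone family, each satisfying (iii), be presented on-line in arbitrary order together with their parameter values. A minimizer of each can be found on-line within the bounds of Theorem 3.4.

Proof. We keep nested minimizers $A_\lambda$ for the parameter values seen so far, with $A_{-\infty}=\emptyset$ and $A_{+\infty}=V$. Consecutive values $\lambda'<\lambda''$ bound a *gap*, whose size is $|A_{\lambda''}-A_{\lambda'}|$. By Lemma 3.6, if $\lambda$ lies in this gap and $S$ minimizes $f_\lambda$, then so does $(S\cup A_{\lambda'})\cap A_{\lambda''}$. A gap of size zero therefore needs no work.

Every other gap owns two runs of the layered algorithm. They share a ground set $A'-A$, fixed when they are created, with $A\subseteq A_{\lambda'}$ and $A_{\lambda''}\subseteq A'$. The *ascending* run uses the functions $S\mapsto f_\lambda(A\cup S)-f_\lambda(A)$, and has received an increasing sequence of parameters, all at most $\lambda'$. The *descending* run uses $S\mapsto f_\lambda(A'-S)-f_\lambda(A')$, and has received a decreasing sequence, all at least $\lambda''$. Each function given to a run has a global minimizer between $A$ and $A'$. Thus both sequences satisfy (i)–(iii) with $2M$ in place of $M$, and either run yields a global minimizer.

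Give a new value $\lambda$ to both runs of its gap, and alternate their evaluations. When one finishes, use its answer to define $A_\lambda$ as above. The gap splits in two. If the upper part is at least as large as the lower, finish the ascending run, restore the descending run to its previous state, and give both to the upper part. Otherwise finish the descending run, restore the ascending run, and give both to the lower part. The other part gets two new runs on its own ground set.

For each parameter value, the discarded evaluations exceed the retained ones by at most one. It therefore suffices to sum the bound of Theorem 3.4 over the runs. Each parameter value is retained by at most one run. A split into sizes $a\le b$ creates two runs on $a$ elements, and it separates $ab\ge a^2$ pairs of elements. No pair is separated twice, so the squared sizes of all runs sum to $O(n^2)$. □

## 4. Applications

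In both of the following applications, each function becomes known only after the preceding one has been minimized. Divide-and-conquer on the sequence is therefore unavailable.

### 4.1. On-line sharing of a polymatroid

In the flow sharing problems of [8], the feasible supplies of the sources form a polymatroid. More generally, let $f$ be a nondecreasing submodular function on $n$ users, with $f(\emptyset)=0$ and integer values at most $M$. An allocation $y\ge0$ is *feasible* if $y(S)\le f(S)$ for all $S$.

Starting from $y=0$, we receive requests one at a time. A request names a user $v$ and a positive integer amount. We must at once increase $y(v)$ by as much of that amount as feasibility permits. The direct method performs one submodular minimization per request.

Corollary 4.1. Any number of requests can be served exactly with $O(n^2\log^3n\log^3(nM))$ evaluations of $f$ in total.

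Proof. Let $b(v)$ be the smaller of $M$ and the total requested by $v$. Then $y\le b$, so $y(V)\le f(S)+b(V-S)$ for every $S$.

If $y(v)<b(v)$, some request of $v$ was cut short. Hence $v$ belongs to a set $S$ with $y(S)=f(S)$. By submodularity, the union $T$ of all such sets satisfies $y(T)=f(T)$. Since $y=b$ outside $T$,
$$y(V)=b(V)+\min_S\,\bigl(f(S)-b(S)\bigr).$$
The amount granted to a request is the change in this quantity. Apply Corollary 3.5 with $(n+1)M$ in place of $M$. □

### 4.2. Games with complementary activities

Activity selection games [20] are suggested in [8] as a possible application of parametric methods. We consider a noncooperative model with general costs, which belongs to the class studied by Topkis [19].

A set $V$ of $n$ activities is partitioned into nonempty sets $V_i$, one for each player. If player $i$ selects $S\subseteq V_i$ and the others select $T\subseteq V-V_i$, player $i$ pays $c_i(S,T)$. We assume that the costs are integers in $[-M,M]$, and that the marginal cost of an activity does not increase when $S$ or $T$ grows. An *equilibrium* is a selection in which every player minimizes its own cost, given the choices of the others.

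Corollary 4.2. The least equilibrium of such a game can be found with $O(n^2\log^3n\log^3(nM))$ cost evaluations.

Proof. Follow the procedure of [19]. Start with empty selections, let the players adopt their smallest best responses in turn, and stop after a round with no change. By the argument of Lemma 3.6, the selections only grow and remain contained in every equilibrium. The procedure therefore reaches the least equilibrium within $n+1$ rounds.

The smallest best response of player $i$ is the unique minimizer of
$$S\mapsto(n+1)\bigl(c_i(S,T)-c_i(\emptyset,T)\bigr)+|S|.$$
As $T$ grows, these functions satisfy (i)–(iii) with a bound of $O(nM)$. Use one run of the layered algorithm for each player. The result follows from Theorem 3.4, because $\sum_i|V_i|^2\le n^2$ and the runs receive at most $n(n+1)$ functions altogether. □

Computing each best response separately by the algorithm of [6] gives the bound $O(n^3\log n)$, even for two players.

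## 5. Remarks

For integer values of polynomial size, a monotone on-line sequence of as many as $n^2$ submodular functions can be minimized with $n^2\,\mathrm{polylog}\,n$ evaluations. This matches the bounds of [6, 13] for a single function up to logarithmic factors. The cutting plane method enters only through Theorem 2.4, and its internal state is never reused. All information carried from one problem to the next is in the labeled orders.

In two respects the result falls short of the network theorem of [8]. Our bound depends on $\log M$, and we do not know whether nearly quadratically many evaluations suffice for arbitrary real values. Also, even a small repair runs a cutting plane method in up to $n$ dimensions. Reducing the arithmetic to that of one minimization would seem to require repairs in lower dimension.

The arboricity and strength problems raised in [8] lead to a further question. Their general form is the Dilworth truncation of a submodular function, which is usually computed by $n$ related minimizations. That sequence is not monotone, so Theorem 3.4 does not apply to it. We leave open whether local repair can save a factor of nearly $n$ there as well.

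## 6. References

[1] B. Axelrod, Y. P. Liu and A. Sidford, "Near-optimal approximate discrete and continuous submodular function minimization," *Proc. ACM-SIAM Symp. on Discrete Algorithms* (2020).

[2] A. Bernstein, J. Holm and E. Rotenberg, "Online bipartite matching with amortized $O(\log^2n)$ replacements," *J. Assoc. Comput. Mach.* 66 (2019).

[3] D. Chakrabarty, Y. T. Lee, A. Sidford and S. C. Wong, "Subquadratic submodular function minimization," *Proc. ACM Symp. on Theory of Computing* (2017).

[4] D. Dadush, L.ized A. Végh and G. Zambelli, "Geometric rescaling algorithms for submodular function minimization," *Math. of Oper. Res.* 46 (2021).

[5] J. Edmonds, "Submodular functions, matroids, and certain polyhedra," in *Combinatorial Structures and Their Applications*, Gordon and Breach, New York (1970), 69-87.

[6] A. Ene and H. L. Nguyen, "A faster strongly polynomial time algorithm for submodular function minimization," arXiv:2610.25403 (2026).

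[7] L. Fleischer and S. Iwata, "A push-relabel framework for submodular function minimization and applications to parametric optimization," *Discrete Applied Math.* 131 (2003), 311-322.

[8] G. Gallo, M. D. Grigoriadis and R. E. Tarjan, "A fast parametric maximum flow algorithm," Technical Report CS-TR-105-87, Princeton University (1987); journal version in *SIAM J. Computing* 18 (1989), 30-55.

[9] A. Graur, H. Jiang and A. Sidford, "Sparse submodular function minimization," *Proc. IEEE Symp. on Foundations of Computer Science* (2023).

[10] S. Gupta and A. Zhu, "Faster parametric submodular function minimization by exploiting duality," arXiv:2603.08672 (2026).

[11] D. Gusfield and C. Martel, "A fast algorithm for the generalized parametric minimum cut problem and applications," *Algorithmica* 7 (1992), 499-519.

[12] S. Iwata, K. Murota and M. Shigeno, "A fast parametric submodular intersection algorithm for strong map sequences," *Math. of Oper. Res.* 22 (1997), 803-813.

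[13] Y. T. Lee, A. Sidford and S. C. Wong, "A faster cutting plane method and its implications for combinatorial and convex optimization," *Proc. IEEE Symp. on Foundations of Computer Science* (2015).

[14] T. Leighton and S. Rao, "Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms," *J. Assoc. Comput. Mach.* 46 (1999), 787-832.

[15] K. Nagano, "A faster parametric submodular function minimization algorithm and applications," Technical Report METR 2007-43, University of Tokyo (2007).

[16] D. Nanongkai, T. Saranurak and C. Wulff-Nilsen, "Dynamic minimum spanning forest with subpolynomial worst-case update time," *Proc. IEEE Symp. on Foundations of Computer Science* (2017).

[17] J. B. Orlin, "A faster strongly polynomial time algorithm for submodular function minimization," *Mathematical Programming* 118 (2009), 237-251.

[18] D. M. Topkis, "Minimizing a submodular function on a lattice," *Operations Research* 26 (1978), 305-321.

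[19] D. M. Topkis, "Equilibrium points in nonzero-sum $n$-person submodular games," *SIAM J. Control and Optimization* 17 (1979), 773-787.

[20] D. M. Topkis, "Activity selection games and the minimum-cut problem," *Networks* 13 (1983), 93-105.

[21] P. M. Vaidya, "A new algorithm for minimizing convex functions over convex sets," *Mathematical Programming* 73 (1996), 291-341.
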